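# High-Dimensional Covariance Testing via Super-Diagonals with Two, Three or Four Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far dimension can replace sample size in comparing the super-diagonals of two covariance matrices. The dimension $p$ diverges, the smaller sample size is fixed, the means are unknown, and the eigenvalues are bounded away from zero and infinity. For a fixed set of super-diagonals, the number of observations needed from each population is exactly two for Gaussian data if the set contains the main diagonal, three for Gaussian data if it does not, and four for linear processes with bounded fourth moments. At these sizes the minimax separation rate for the sum of squared differences is $p^{1/2}$. Below them, a separation of order $p$ can be undetectable. For Gaussian data we give an exact test of equality of the two matrices that uses two observations per population and is rate optimal when the differing super-diagonal is unknown. We also find the two-observation Gaussian rate for every linear hypothesis imposed on disjoint diagonal blocks of a fixed size. It is a power of $p$ determined by a semidefinite program. The exponent is either $1/2$ or a rational number in $[3/4,1]$, and all these values occur when the blocks of the difference may be restricted to a subspace.

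**Key words and phrases:** Exact test, fixed sample size, minimax separation rate, sum of squares, super-diagonal, two-sample covariance test.

## 1. Introduction

When subjects are scarce and measurements are plentiful, it is natural to let the dimension grow while the sample size stays fixed. For mean vectors, Li (2022) obtained asymptotic $t$-tests in this setting from as few as three observations. Less is known for covariance matrices.

Consider independent samples of sizes $n_1\le n_2$ from two $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$. Write $\Delta=\Sigma_1-\Sigma_2=(\delta_{s,t})$. He and Chen (2018) proposed comparing the matrices one super-diagonal at a time, through the hypotheses

$$
\mathrm H_{0,q}:\ S_q=0,\qquad S_q=\sum_{s=1}^{p-q}\delta_{s,s+q}^2 . \tag{1.1}
$$

They observed that, for a given average signal, a larger $p$ increases the power of their test. Their statistic needs four observations from each population, and their theory lets the sample sizes diverge. We ask how few observations suffice when $p$ alone diverges.

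The U-statistic test of Li and Chen (2012) also needs four observations, and its theory, like that of the maximum test of Cai, Liu and Xia (2013), assumes diverging sample sizes. Ishii, Yata and Aoshima (2016) allow fixed sample sizes of at least three, but rely on a dominant eigenvalue. Two Gaussian time series can be compared from one realization of each (Coates and Diggle (1986); Nadin, Krivobokova and Enikeeva (2026)), but these methods assume stationarity. We assume bounded eigenvalues and no stationarity.

We first determine the minimal sample size for any fixed collection of the hypotheses (1.1). Four observations are necessary for non-Gaussian linear processes, and three suffice for Gaussian data. With two Gaussian observations, no $\mathrm H_{0,q}$ with $q\ge1$ can be tested, yet its intersection with $\mathrm H_{0,0}$ can be tested at the rate $p^{1/2}$. We then give an exact, rate-optimal test of $\Sigma_1=\Sigma_2$ from two Gaussian observations per population.

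To explain this contrast, we study all linear hypotheses on diagonal blocks of a fixed size. With three Gaussian observations they all have rate $p^{1/2}$. With two, the rate depends on how stably a quartic form determines its representations as a sum of squares. We identify the set of all exponents that arise. To our knowledge these results are new.

Several ingredients are borrowed. The smallest sample size permitting unbiased estimation goes back to Halmos (1946); our lower bounds concern all tests. The exact test is a rotation test (Langsrud (2005)) based on circular symmetry (Picinbono (1994)). Taveira Blomenhofer (2023) used sum-of-squares representations of fourth moments to identify finite mixtures of centered Gaussians, which is the work closest to our Theorem 3. Expressing a minimax rate as a modulus of continuity follows Donoho and Liu (1991). Slow rates caused by algebraic relations among Gaussian densities appear in Ho and Nguyen (2016), and fractional error bounds for semidefinite systems in Sturm (2000).

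Section 2 gives the assumptions and the statistics. Section 3 states the results, and Section 4 gives examples. The proofs are in the Supplementary Materials at the end.

## 2. Preliminaries

For $i=1,2$, let $X_{i,1},\dots,X_{i,n_i}$ be i.i.d. with mean $\mu_i$ and covariance matrix $\Sigma_i$. We use the following assumptions.

**(C1)** $n_1$ is fixed, $n_2\ge n_1$ is arbitrary, and $p\to\infty$. The means are unknown and unrestricted.

**(C2)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/K,K]$ for a fixed $K>1$.

**(C3)** Both populations are Gaussian.

**(C4)** $X_{i,j}=\mu_i+\Gamma_i\varepsilon_{i,j}$, where the entries of $\varepsilon_{i,j}$ are independent with mean zero, unit variance, and fourth moments at most a fixed $\kappa\ge3$.

Assumptions (C3) and (C4) are alternatives. Under (C4), as in He and Chen (2018), the innovation laws may differ between coordinates and between populations.

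For a discrepancy $\mathrm D=\mathrm D(\Delta)\ge0$, define the minimax risk

$$
\mathcal R_p(r)=\inf_\psi\Big\{\sup_{\mathrm D=0}\mathrm E\psi+\sup_{\mathrm D\ge r}\mathrm E(1-\psi)\Big\},
$$

where $\psi$ ranges over all tests and the suprema are over the model in force. The problem has *rate* $r_p$ if, for each $\epsilon>0$, there are $c,C>0$ such that $\mathcal R_p(Cr_p)\le\epsilon$ and $\mathcal R_p(cr_p)\ge1-\epsilon$ for all large $p$. It is *untestable* if $\mathcal R_p(cp)\to1$ for some $c>0$. Under (C2) our discrepancies are $O(p)$, so this is the worst possible outcome. Constants $c,c',C$ may change between occurrences and never depend on $p$, $n_2$ or the number $N$ below.

When $n_1\ge2$, put $Y_i=(X_{i,1}-X_{i,2})/\sqrt2$ and $Z=Y_1+\mathrm iY_2$, where $\mathrm i=\sqrt{-1}$. Then $\mathrm E(Z_sZ_t)=\delta_{s,t}$. Our statistic for the $q$-th super-diagonal is the complex number

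$$
T_q=\sum_{s=1}^{p-q}Z_s^2Z_{s+q}^2 . \tag{2.1}
$$

## 3. Main Results

We begin with the mean and the fluctuations of $T_q$.

**Proposition 1.** *Assume (C1)–(C3) and $n_1\ge2$. For $0\le q\le N\le p-1$,*

$$
\mathrm ET_q=2S_q+\sum_{s=1}^{p-q}\delta_{s,s}\delta_{s+q,s+q},\qquad 
\mathrm E\max_{q\le N}|T_q-\mathrm ET_q|\le C\sqrt{p\log(N+2)} .
$$

In particular $\mathrm ET_0=3S_0$ and $\mathrm ET_q\ge 2S_q-S_0$. Hence

$$
\max(\mathrm ET_0,\mathrm ET_q)\ge\tfrac14\mathrm ET_0+\tfrac34\mathrm ET_q\ge\tfrac32S_q. \tag{3.1}
$$

The main diagonal can cancel the signal in $T_q$, but only by revealing itself in $T_0$.

**Theorem 1.** *Assume (C1) and (C2). Let $Q$ be a fixed, nonempty, finite set of nonnegative integers, and let $\mathrm D=\sum_{q\in Q}S_q$. Define $n^*$ as follows.*

| Model | $0\in Q$ | $0\notin Q$ |
|---|---|---|
| Gaussian (C3) | $n^*=2$ | $n^*=3$ |
| Linear process (C4) | $n^*=4$ | $n^*=4$ |

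*If $n_1\ge n^*$, the problem has rate $p^{1/2}$. If $n_1<n^*$, it is untestable, even if the law of the second population is known.*

The laws used to prove untestability have finite-range dependence and moments of all orders. Mixing or higher moment conditions therefore do not lower the thresholds.

The tests that prove Theorem 1 have critical values depending on $K$ and $\kappa$. For the global hypothesis and Gaussian data this can be avoided. Given $0\le N\le p-1$, let $\hat q$ be the smallest maximizer of $|T_q|$ over $0\le q\le N$. The *phase test* rejects $\Sigma_1=\Sigma_2$ if

$$
|\mathrm{Im}\,T_{\hat q}|\le\sin(\pi\alpha/2)\,|T_{\hat q}| . \tag{3.2}
$$

**Theorem 2.** *Assume (C3), $n_2\ge n_1\ge2$ and $0<\alpha<1$.*

*(a) For all $p$, $N$, $\mu_1$, $\mu_2$ and positive definite $\Sigma_1=\Sigma_2$, the phase test rejects with probability exactly $\alpha$.*

*(b) Under (C2), its power is at least $1-C\sqrt{p\log(N+2)}\big/(\alpha\max_{q\le N}S_q)$.*

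*(c) Under (C1) and (C2), for each $\epsilon>0$ there is $c>0$ such that, for all large $p$ and all $N$, every level-$\alpha$ test of $\Sigma_1=\Sigma_2$ has power at most $\alpha+\epsilon$ at some alternative with $\max_{q\le N}S_q\ge c\sqrt{p\log(N+2)}$.*

The test needs no variance estimate and no multiplicity correction, and it can scan all $p$ super-diagonals. Suppose that $S_q\le Cpq^{-\beta}$ for $q\ge1$ and some $\beta>1$, the decay considered by He and Chen (2018). Then $\|\Delta\|_F^2\ge cp$ forces $S_q\ge c'p$ at some bounded lag, so the test is consistent for any $N\to\infty$. If the means are known, we may take $Y_i=X_{i,1}-\mu_i$, and one observation from each population suffices for (a) and (b).

We turn to general linear hypotheses. Let $p=Md$ with $d$ fixed, and let $\Delta_1,\dots,\Delta_M$ be the consecutive $d\times d$ diagonal blocks of $\Delta$. Fix subspaces $V\subsetneq U$ of the space $\mathrm{Sym}_d$ of symmetric matrices, with the Frobenius inner product. We assume that every $\Delta_b$ lies in $U$ and test whether every $\Delta_b$ lies in $V$. Entries outside the blocks are restricted only by (C2). With $\Pi$ the projection of $U$ onto the orthogonal complement $V^\perp$ of $V$ in $U$, the discrepancy is

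$$
\mathrm D=\sum_{b=1}^M\|\Pi\Delta_b\|_F^2 . \tag{3.3}
$$

A self-adjoint operator $G=\sum_j\lambda_jA_j\otimes A_j$ on $U$ defines the quartic form

$$
W_G(x)=\sum_j\lambda_j(x^\top A_jx)^2,\qquad x\in\mathbb R^d,
$$

which depends linearly on $G$. Let $\|W\|_1$ be the sum of the absolute values of the coefficients of $W$. Let $\mathcal G(V)$ be the set of positive semidefinite operators with range in $V$ and trace at most one, and define $\mathcal G(U)$ likewise. Put

$$
\omega(\eta)=\max\big\{\mathrm{tr}(\Pi G):\ G\in\mathcal G(U),\ G_0\in\mathcal G(V),\ \|W_G-W_{G_0}\|_1\le\eta\big\}. \tag{3.4}
$$

This is a semidefinite program whose size does not depend on $p$.

**Theorem 3.** *There is a rational number $a=a(U,V)\in[0,1]$ such that $\omega(\eta)\asymp\eta^a$ as $\eta\downarrow0$. Assume (C1)–(C3), and consider the problem (3.3).*

*(a) If $n_1=2$ and $a>0$, the rate is $p^{1-a/2}$. If $n_1=2$ and $a=0$, the problem is untestable.*

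*(b) If $n_1\ge3$, the rate is $p^{1/2}$.*

The upper bound in (a) uses only fourth moments of the data. The lower bound shows that no other feature of the data improves the rate.

**Theorem 4.**

*(a) The exponent $a$ equals $1$ if there is no self-adjoint $R$ such that $W_R=0$ and $\Pi R\Pi$ is positive semidefinite and nonzero. Otherwise $a\le1/2$.*

*(b) Every number in $\{1\}\cup(\mathbb Q\cap[0,1/2])$ equals $a(U,V)$ for some $d$, $U$ and $V$, with $U$ consisting of tridiagonal matrices.*

*(c) Every rational number in $[0,1/4]$ occurs with $U=\mathrm{Sym}_d$.*

Thus the two-observation exponents $1-a/2$ are exactly $1/2$ and the rationals in $[3/4,1]$, with $1$ standing for untestability. All of them arise from hypotheses on the main diagonal and the first super-diagonal alone. We do not determine which $a\in(1/4,1/2)$ occur when $U=\mathrm{Sym}_d$.

## 4. Examples

Here $U=\mathrm{Sym}_d$ with $d\ge2$, the data are Gaussian, and $n_1=2$.

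**Equality of the blocks.** Let $V=\{0\}$. A positive semidefinite $R$ with $W_R=0$ must vanish. So $a=1$, and the rate is $p^{1/2}$.

**Equality up to white noise.** Let $V$ be spanned by $I_d$, and write $x=(x_1,x')$. The identity

$$
\|x\|^4=(x_1^2-\|x'\|^2)^2+4\sum_{t>1}(x_1x_t)^2
$$

gives $\omega(0)>0$. So $a=0$, and the hypothesis is untestable.

**Equality up to a random intercept in each block.** Let $V$ be spanned by the matrix of ones. After a rotation, $V$ corresponds to the multiples of $x_1^2$. Write $G=\sum_jA_j\otimes A_j$, and $x^\top A_jx=\alpha_jx_1^2+x_1\beta_j(x')+\gamma_j(x')$.

In the constraint of (3.4), the terms free of $x_1$ give $\sum_j\gamma_j^2=O(\eta)$. The terms in $x_1^2$ give $\sum_j(\beta_j^2+2\alpha_j\gamma_j)=O(\eta)$, and hence $\sum_j\beta_j^2=O(\eta^{1/2})$. Thus $a\ge1/2$. The relation $(x_1x_2)^2-x_1^2\cdot x_2^2=0$ supplies an operator $R$ as in Theorem 4(a). So $a=1/2$, and the rate is $p^{3/4}$.

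## Supplementary Materials

### S1. Moment bounds

**Proof of Proposition 1.** Isserlis' formula extends to complex linear combinations of Gaussian variables. It gives $\mathrm E(Z_s^2Z_t^2)=\delta_{s,s}\delta_{t,t}+2\delta_{s,t}^2$, and hence the mean.

For a locally Lipschitz function $F$ of a standard Gaussian vector and $r\ge2$, the inequality of Pisier (1986) gives

$$
\|F-\mathrm EF\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla F\|\,\big\|_{L^r}.
$$

Regard $Z$ as a function of $2p$ independent standard normal variables, and let $H=(\sum_s|Z_s|^6)^{1/6}$. Then $\|\nabla T_q\|\le CH^3$. The function $H$ is $\sqrt K$-Lipschitz with $\mathrm EH\le Cp^{1/6}$, so $\|H\|_{L^{3r}}\le C(p^{1/6}+\sqrt r)$. Therefore

$$
\|T_q-\mathrm ET_q\|_{L^r}\le C\sqrt r\,(\sqrt p+r^{3/2}).
$$

The expected maximum over $q\le N$ is at most $(N+1)^{1/r}$ times this bound. Take $r=2+\log(N+1)$. ∎

The same argument with $r=2$ applies to a fixed quartic form $P$ evaluated on the blocks $Z_{(b)}$ of $Z$. It gives

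$$
\mathrm{Var}\Big\{\sum_bP(Z_{(b)})\Big\}\le Cp. \tag{S.1}
$$

**Lemma 1.** *Assume (C2), and either (C3) with $n_1\ge3$ or (C4) with $n_1\ge4$. Let $\mathcal P$ be the orthogonal projection onto a subspace of $\mathrm{Sym}_p$ of dimension $O(p)$. Then $\|\mathcal P\Delta\|_F^2$ has an unbiased estimator with variance $O(p)$.*

**Proof.** Put $Y_i'=(X_{i,1}+X_{i,2}-2X_{i,3})/\sqrt6$ under (C3), and $Y_i'=(X_{i,3}-X_{i,4})/\sqrt2$ under (C4). In both cases $Y_i'$ is an independent copy of $Y_i$. Let $F=\mathcal P(Y_1Y_1^\top-Y_2Y_2^\top)$, and define $F'$ likewise. Then $\langle F,F'\rangle$ is unbiased.

Each $Y_i$ is a linear image of independent standardized variables with bounded fourth moments. The variance formula for quadratic forms gives $\mathrm{Var}(Y_i^\top AY_i)\le C\|A\|_F^2$ for symmetric $A$. So the covariance operator $\Omega$ of $F$ has bounded norm and rank $O(p)$. Hence

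$$
\mathrm{Var}\langle F,F'\rangle=\mathrm{tr}(\Omega^2)+2\langle\mathcal P\Delta,\Omega\mathcal P\Delta\rangle=O(p).\qquad∎
$$

### S2. Tools for the lower bounds

In every lower bound the second population is $N(0,I)$, so the second sample carries no information. We put a null prior and an alternative prior $\pi_1$ on the first population. If $P_0$ and $P_1$ are the resulting laws of the data, then

$$
\mathcal R_p(r)\ge1-\mathrm{TV}(P_0,P_1)-\pi_1(\mathrm D<r),\qquad 2\,\mathrm{TV}\le\sqrt{\chi^2}.
$$

We always take $\|\Delta\|_{\mathrm{op}}\le\tau\le\min(1/8,\,1-1/K)$, so that (C2) holds.

*Removing the mean.* For Gaussian data, given $\Sigma_1$, draw $\mu_1\sim N(0,(2I-\Sigma_1)/n_1)$. Then $\sqrt{n_1}\bar X_1$ is $N(0,2I)$, independently of $\Sigma_1$ and of the orthonormal contrasts of the sample. We may therefore assume that only $n_1-1$ independent $N(0,I+\Delta)$ vectors are observed.

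*Random signs.* Let the means be zero and the null be $\Delta=0$. A standard Gaussian integral gives

$$
1+\chi^2=\mathrm E\det(I-\Delta\Delta')^{-n_1/2}, \tag{S.2}
$$

where $\Delta$ and $\Delta'$ are independent draws from $\pi_1$. Suppose that, up to a permutation, $\Delta$ is a direct sum of zeros and of blocks $\tau\xi_bA$, with $A$ fixed and $\xi_b$ independent uniform signs. The terms of order $\tau^2$ cancel in each block, so

$$
1+\chi^2\le\exp(C\tau^4p). \tag{S.3}
$$

*Disjoint pairs.* For $1\le L\le p/2$, take $\lfloor p/(2L)\rfloor$ consecutive segments of $\{1,\dots,p\}$ of length $2L$. Let $\mathcal A_L$ consist of the first $\lceil L/2\rceil$ indices of each segment. Then $|\mathcal A_L|\ge p/8$. For $\lceil L/2\rceil\le q\le L$, the set $\mathcal A_L+q$ lies in $\{1,\dots,p\}\setminus\mathcal A_L$. For such $q$, define

$$
\Delta^{(q)}=\tau\sum_{s\in\mathcal A_L}\xi_s(e_se_{s+q}^\top+e_{s+q}e_s^\top). \tag{S.4}
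$$

This matrix has $S_q\ge\tau^2p/8$. Also let $\Delta^{(0)}=\tau\,\mathrm{diag}(\xi_1,\dots,\xi_p)$.

### S3. Proof of Theorem 1

*The case $n_1\ge n^*$.* Under (C3) with $0\in Q$, reject when $\max_{q\in Q}|T_q|>C\sqrt p$. These statistics have mean zero under the null hypothesis, so Proposition 1 and (3.1) give the upper bound. In the other cases, apply Lemma 1 to the matrices supported on the lags in $Q$. Then $\mathrm D\le\|\mathcal P\Delta\|_F^2\le2\mathrm D$, and Chebyshev's inequality gives the upper bound.

For the lower bound, fix $q\in Q$ and use $\Delta^{(q)}$, with $L=q$ if $q\ge1$. Take $\tau^4=c/p$ in (S.3). This prior also lies in the model (C4).

*Gaussian data, $0\in Q$, $n_1=1$.* After the mean is removed, nothing is observed. Thus $\Delta=0$ and $\Delta=\tau I$ cannot be distinguished, for a fixed $\tau>0$.

*Gaussian data, $0\notin Q$, $n_1\le2$.* After the mean is removed, at most one vector is observed. Fix $q\in Q$ and $\tau>0$. On each pair $(s,s+q)$ with $s\in\mathcal A_q$, let the block of $\Delta$ be

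$$
\tau\cos\theta_s\,I_2\quad\text{(null)},\qquad
\tau\begin{pmatrix}\cos\theta_s&\sin\theta_s\\ \sin\theta_s&-\cos\theta_s\end{pmatrix}\quad\text{(alternative)},
$$

where the $\theta_s$ are independent and uniform on $[0,2\pi]$. All other entries of $\Delta$ are zero.

For each $x\in\mathbb R^2$, the quadratic form of either block is distributed as $\tau\|x\|^2\cos\theta_s$. The two mixtures therefore have the same characteristic function, and $P_0=P_1$. Under the null prior $\mathrm D=0$. Under the alternative prior, $S_q=\tau^2\sum_s\sin^2\theta_s\ge\tau^2p/32$ with probability tending to one.

*Model (C4), $n_1\le3$.* Fix a small $h>0$. Let $B\in\{-1,1\}$ have mean $m$, and put $\zeta=B/\sqrt{1-h^2}$. Under the null prior, $m=\pm h$ with equal probabilities. Under the alternative prior, $m=0,\ \sqrt2h,\ -\sqrt2h$ with probabilities $1/2,\ 1/4,\ 1/4$.

The two priors have the same first three moments. The probability of any outcome of at most three copies of $B$ is a polynomial in $m$ of degree at most three. So the two mixtures coincide. On the other hand,

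$$
\mathrm{Var}(\zeta)-1=\frac{h^2-m^2}{1-h^2}
$$

is zero under the null prior and $\pm h^2/(1-h^2)$ under the alternative prior. The standardized fourth moment of $\zeta$ is $(1+3m^2)/(1-m^2)$, which is at most $3$ for small $h$.

Fix $q\in Q$. If $q=0$, let the coordinates of the first population be independent variables of this type, with independent draws of $m$. If $q\ge1$, let the pair $(s,s+q)$, for $s\in\mathcal A_q$, be

$$
(\zeta_s+g_s,\ \zeta_s-g_s)/\sqrt2 ,
$$

again with independent draws of $m$. Here the $g_s$ and all remaining coordinates are independent standard normal variables. Then (C2) and (C4) hold for small $h$, and $P_0=P_1$. We have $\Delta=0$ under the null prior, and $S_q\ge cp$ under the alternative prior. ∎

### S4. Proof of Theorem 2

(a) Under the null hypothesis, $Y_1$ and $Y_2$ are i.i.d. centered Gaussian vectors. So $e^{\mathrm i\theta}Z$ has the same law as $Z$. This rotation multiplies every $T_q$ by $e^{4\mathrm i\theta}$ and leaves $\hat q$ unchanged. Since $T_{\hat q}\ne0$ almost surely, its argument is uniform. The event (3.2) consists of two arcs of total length $2\pi\alpha$.

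(b) Let $m=\max_{q\le N}|\mathrm ET_q|$ and $F=\max_{q\le N}|T_q-\mathrm ET_q|$. The means are real, so $|\mathrm{Im}\,T_{\hat q}|\le F$. Also $|T_{\hat q}|\ge m-F$. Since $\sin(\pi\alpha/2)\ge\alpha$, the test rejects whenever $F\le\alpha m/2$. Now apply Markov's inequality, Proposition 1 and (3.1).

(c) For $N=0$, use $\Delta^{(0)}$ and (S.3). Otherwise, put $L=\min(N,\lfloor p/2\rfloor)$. Draw $q$ uniformly from $\{\lceil L/2\rceil,\dots,L\}$, a set of at least $c'(N+2)$ elements, and use (S.4).

Consider two draws with lags $q\ne q'$. The product $\Delta\Delta'$ acts as a weighted shift by $q'-q$ on the coordinates in $\mathcal A_L$, and by $q-q'$ on the others. It is nilpotent, so the determinant in (S.2) equals one. When $q=q'$, we use (S.3). Thus

$$
\chi^2\le\frac{\exp(C\tau^4p)-1}{c'(N+2)} .
$$

Take $\tau^4=c\log(N+2)/p$. The bound tends to zero as $c\downarrow0$, uniformly in $N$. Every alternative in the prior has $\max_{q\le N}S_q\ge\sqrt{cp\log(N+2)}/8$. ∎

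### S5. Proof of Theorem 3

*The exponent.* By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. It is bounded by one. Taking $G_0=0$ and $G=c\eta A\otimes A$, with a unit vector $A\in V^\perp$, shows that $\omega(\eta)\ge c\eta$. A positive semialgebraic function is asymptotic at $0+$ to a constant times a rational power (see van den Dries and Miller (1996)). Hence $\omega(\eta)\asymp\eta^a$ with a rational $a\in[0,1]$.

*Part (b).* The upper bound follows from Lemma 1. For the lower bound, apply (S.3) to $\Delta_b=\tau\xi_bA$ with $\tau^4=c/p$.

*Upper bound in (a).* Let $\Lambda=dK^2$, so that $\|\Delta_b\|_F^2\le\Lambda$. Put

$$
G^*=\frac1{\Lambda M}\sum_b\Delta_b\otimes\Delta_b,\qquad 
\hat W(x)=\frac1{3\Lambda M}\sum_b\mathrm{Re}\big\{(x^\top Z_{(b)})^4\big\}.
$$

Then $G^*\in\mathcal G(U)$ and $\mathrm D=\Lambda M\,\mathrm{tr}(\Pi G^*)$. Under the null hypothesis, $G^*\in\mathcal G(V)$.

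Isserlis' formula gives $\mathrm E(x^\top Z_{(b)})^4=3(x^\top\Delta_bx)^2$, so $\mathrm E\hat W=W_{G^*}$. By (S.1), the event $\|\hat W-W_{G^*}\|_1\le\eta$ has probability at least $1-\epsilon/2$ when $\eta=C_\epsilon M^{-1/2}$.

Reject when $\|\hat W-W_{G_0}\|_1>\eta$ for every $G_0\in\mathcal G(V)$. On the event above, a true null hypothesis is accepted, and acceptance implies

$$
\mathrm D\le\Lambda M\omega(2\eta)\le Cp^{1-a/2}.
$$

*Lower bound in (a).* Let $(G,G_0)$ attain $\omega(\eta)$. Let $\theta_1,\dots,\theta_M$ be independent and uniform on the unit sphere of $U$. Take $\Delta$ to be block diagonal, with

$$
\Delta_b=\tau G_0^{1/2}\theta_b\quad\text{(null)},\qquad \Delta_b=\tau G^{1/2}\theta_b\quad\text{(alternative)},
$$

for a small constant $\tau$. The null blocks lie in $V$. Under the alternative prior, the variables $\|\Pi\Delta_b\|_F^2$ are i.i.d., are at most $\tau^2\omega(\eta)$, and have mean $\tau^2\omega(\eta)/\dim U$. By Chebyshev's inequality, $\mathrm D\ge cM\omega(\eta)$ with probability $1-O(1/M)$.

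After the mean is removed, the data are $M$ i.i.d. vectors in $\mathbb R^d$, with density $f_{G_0}$ or $f_G$. We claim that

$$
\chi^2(f_G,f_{G_0})\le C\eta^2. \tag{S.5}
$$

By rotation invariance, $x^\top\Delta_bx$ is distributed under the alternative prior as $\tau W_G(x)^{1/2}\vartheta$, where $\vartheta$ is one coordinate of $\theta_b$. Thus $f_G$ depends on $G$ only through $W_G$. Its characteristic function is

$$
e^{-\|x\|^2/2}\sum_{k\ge0}c_kW_G(x)^k,\qquad c_k=\frac{\tau^{2k}\,\mathrm E\vartheta^{2k}}{4^k(2k)!}.
$$

The series is dominated by $e^{-(1-\tau)\|x\|^2/2}$, so it can be inverted term by term. With $\phi$ the standard normal density,

$$
f_G=\sum_{k\ge0}c_kW_G(\partial)^k\phi .
$$

Let $\gamma$ be a multi-index of order $4k$. The Hermite polynomial $\partial^\gamma\phi/\phi$ has $L^2(\phi)$ norm $\sqrt{\gamma!}$. By Gaussian hypercontractivity (Janson (1997), Theorem 5.10), its $L^4(\phi)$ norm is at most

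$$
9^k\sqrt{(4k)!}\le36^k(2k)!\,.
$$

Let $B$ be the maximum of $\|W_G\|_1$ over $\mathcal G(U)$. Since $\|\cdot\|_1$ is submultiplicative, $\|W_G^k-W_{G_0}^k\|_1\le kB^{k-1}\eta$. If $9\tau^2B<1$, it follows that

$$
\big\|(f_G-f_{G_0})/\phi\big\|_{L^4(\phi)}\le\eta\sum_{k\ge1}k(9\tau^2)^kB^{k-1}\le C\eta .
$$

Each Gaussian component of $f_{G_0}$ is at least $2^{-d}e^{-\tau\|x\|^2}\phi(x)$. As $\tau\le1/8$, this gives $\|\phi/f_{G_0}\|_{L^2(\phi)}\le C$. The Cauchy–Schwarz inequality now yields (S.5).

For the whole data set, therefore, $1+\chi^2\le\exp(CM\eta^2)$. If $a>0$, take $\eta=cM^{-1/2}$ with $c$ small. If $a=0$, take $\eta=1/M$. ∎

### S6. Proof of Theorem 4

Write $\Pi_V=I-\Pi$. In the constructions below the traces of $G$ and $G_0$ are bounded. Dividing both by a constant makes them feasible in (3.4) and does not affect exponents.

*Part (a).* Suppose that no such $R$ exists. The subspace $\{\Pi R\Pi:W_R=0\}$ then meets the positive semidefinite cone of $V^\perp$ only at zero. By separation, it is orthogonal to some positive definite operator $H$ on $V^\perp$.

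The functional $G\mapsto\mathrm{tr}(H\Pi G\Pi)$ vanishes when $W_G=0$, so it is a linear functional of $W_G$. It also vanishes on $\mathcal G(V)$. Thus $\omega(\eta)\le C\eta$, and $a=1$.

Now suppose that $R$ exists, with $\|R\|_{\mathrm{op}}\le1$. For $0<\tau\le1$, let $G_0=2\Pi_V$ and $G=G_0+\tau R+\tau^2\Pi$. For $v\in V$ and $w\in V^\perp$,

$$
\langle v+w,G(v+w)\rangle\ge\|v\|^2-2\tau\|v\|\|w\|+\tau^2\|w\|^2\ge0 .
$$

Moreover, $\|W_G-W_{G_0}\|_1\le C\tau^2$ and $\mathrm{tr}(\Pi G)\ge c\tau$. Hence $a\le1/2$.

For (b) and (c) we compute the exponent of a family of hypotheses. Let $U$ consist of all symmetric matrices supported on a given symmetric set of entries that contains the diagonal. Give the coordinates nonnegative integer weights $y_1,\dots,y_d$. Give each entry $(s,t)$ of the support the *label* $y_s+y_t$. Let $\ell_j$ be the zero-one matrix indicating the entries with label $j$, and put

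$$
V=\{A\in U:\ \langle\ell_j,A\rangle=0\text{ for all }j>0\}.
$$

**Lemma 2.** *Let $u$ be the smallest positive label and $k$ the largest label. Suppose that $u<k$, and that each label $j$ with $0<j<k$ is carried by some entry $(s,t)$ with $y_s\ne y_t$. Then $a(U,V)=u/k$.*

**Proof.** *Upper bound on $\omega$.* Let $(G,G_0)$ be feasible in (3.4), with $0<\eta\le1$. Put $t_j=\langle\ell_j,G\ell_j\rangle$, which is zero if $j$ is not a label.

Substituting $x_s=z^{y_s}$ turns $x^\top Ax$ into $\sum_j\langle\ell_j,A\rangle z^j$. It therefore turns $W_{G_0}$ into a constant. So for $j>0$, the coefficient of $z^{2j}$ in $W_G$ is at most $\eta$ in absolute value. By the Cauchy–Schwarz inequality,

$$
t_j\le\eta+2\sum_{h=1}^j\sqrt{t_{j-h}t_{j+h}},\qquad 0<j\le k .
$$

Let $L=4k$ and $\rho=\max_{0\le j\le k}t_j\eta^{-j/k}L^{j^2}$. If the maximum is attained at $j=0$, then $\rho\le d^2$. Otherwise, use

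$$
\sqrt{t_{j-h}t_{j+h}}\le\rho\,\eta^{j/k}L^{-j^2-h^2}
$$

at the maximizing $j$. This gives $\rho\le L^{k^2}+2k\rho/L$, so $\rho\le2L^{k^2}$. In either case $t_j\le C\eta^{j/k}$ for all $j$.

The nonzero $\ell_j$ with $j>0$ form an orthogonal basis of $V^\perp$. Hence $\mathrm{tr}(\Pi G)\le\sum_{j>0}t_j\le C\eta^{u/k}$.

*Lower bound on $\omega$.* Put $E_{st}=(e_se_t^\top+e_te_s^\top)/2$. For each label $0<j<k$, choose an entry $(s,t)$ as in the hypothesis. Set $h_j=|y_s-y_t|\ge1$ and

$$
R_j=E_{st}\otimes E_{st}-\tfrac12(E_{ss}\otimes E_{tt}+E_{tt}\otimes E_{ss}).
$$

Then $W_{R_j}=0$. Choose $r$ with $2y_r=k$, and let

$$
R=\sum_{0<j<k}L^{j^2}R_j+L^{k^2}E_{rr}\otimes E_{rr},\qquad\text{so that}\qquad W_R(x)=L^{k^2}x_r^4 .
$$

Here and below the sums run over labels. For $A=\sum_{j>0}L^{-j^2/2}z_j\ell_j\in V^\perp$, with $z_0=0$,

$$
\langle A,RA\rangle=\sum_{j>0}z_j^2-\sum_{0<j<k}L^{-h_j^2}z_{j-h_j}z_{j+h_j}\ge(1-k/L)\sum_{j>0}z_j^2 .
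$$

Thus $R$ is positive definite on $V^\perp$. By taking a Schur complement, $R+B\Pi_V$ is positive semidefinite for a large constant $B$.

For $0<\tau\le1$, let $J_\tau$ multiply the entry $(s,t)$ by $\tau^{y_s+y_t}$. This is a self-adjoint contraction of $U$. It preserves $V$ and satisfies $J_\tau\ell_j=\tau^j\ell_j$. Put

$$
G=J_\tau(R+B\Pi_V)J_\tau,\qquad G_0=B\,J_\tau\Pi_VJ_\tau .
$$

Both operators are positive semidefinite with bounded trace, and $G_0$ has range in $V$. Finally,

$$
W_G(x)-W_{G_0}(x)=W_R(\tau^{y_1}x_1,\dots,\tau^{y_d}x_d)=L^{k^2}\tau^{2k}x_r^4,
$$

while $\langle\ell_u,G\ell_u\rangle=\tau^{2u}\langle\ell_u,R\ell_u\rangle\ge c\tau^{2u}$. Hence $\omega(C\tau^{2k})\ge c\tau^{2u}$. ∎

*Part (b).* The values $1$ and $0$ are given by the first two examples of Section 4 with $d=2$. Now let $u$ and $k$ be positive integers with $2u\le k$. Let $U$ consist of the block diagonal matrices with $k-u$ blocks of size two. Give one block the weights $(0,2u)$, and the others the weights $(j-1,j+1)$ for $u<j<k$.

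The positive labels are $2u,2u+2,\dots,2k$. All but the last are carried by off-diagonal entries with unequal weights. Lemma 2 gives $a=u/k$.

*Part (c).* The value $0$ was obtained in Section 4. Take $U=\mathrm{Sym}_d$ and the weights $0,u,u+1,\dots,m$, where $u\ge1$ and $m\ge2u$. The positive labels are $u,\dots,2m$.

A label $j\le m$ equals $0+j$. A label $m<j<2m$ is at least $2u+1$, and so is a sum of two distinct weights in $\{u,\dots,m\}$. Lemma 2 gives $a=u/(2m)$. Every rational number in $(0,1/4]$ has this form. ∎
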